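\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\lobs}{\ell_{\mathrm{obs}}}
\newcommand{\lmem}{\ell_{\mathrm{mem}}}


\begin{document}

\title{The Limits of Bias Reduction by Block Enlargement in High-Dimensional Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocked particle filters avoid the curse of dimensionality at the price of a bias, an error that remains with infinitely many particles. Bertoli and Bishop (2014) enlarge each block by a radius $b$ during the update and state a bias bound that vanishes exponentially in $b$. We show that this bound is false and find its sharp replacement. For fields with interaction range $r$, sufficiently small interaction strength $\delta$ and a product initial law, we determine the exact power of $\delta$ in the worst-case bias. The result holds at every site, for every partition of a finite connected graph, uniformly in time and dimension. The power stops improving at $b=3r$. At that radius it is optimal among all deterministic filters that respect the symmetries of the model and remember the past only through measures on the blocks. We also find the exact powers for two ways around this barrier: delaying the blocking step, and storing measures on overlapping balls. Finally, we give an example in which the unenlarged filter has exact block marginals, while the enlarged filter is biased and, under strong interactions, arbitrarily overconfident.
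\end{abstract}

\section{Introduction}

The Bayesian filter is the conditional law of a hidden Markov process given its observations. It can rarely be computed, and particle filters approximate it by simulation. When the state has many coordinates the importance weights collapse unless the sample is exponentially large \cite{bickel}. A common remedy is to divide the coordinates into blocks and to correct each block using only nearby observations; see \cite{farchi} for a review. One must then choose both the blocks and the radius within which observations are used. This paper asks how much can be gained from the radius.

The recursive projection of a filter onto a product of block marginals goes back to Boyen and Koller \cite{bk98}, who also studied overlapping blocks \cite{bk99}. The resulting marginals are known to be inexact in general, and Pfeffer \cite{pfeffer} analyses the sources of their error for two blocks. Dimension-free local error bounds were proved by Rebeschini and van Handel \cite{rvh}, and under weaker assumptions on temporal mixing in \cite{rvh2}. Later work treats smoothing with enlarged blocks \cite{finke}, factorial hidden Markov models with localised likelihoods \cite{rimella}, and parameter learning \cite{ning}. The general bias estimates in these works are upper bounds. We know of no matching lower bound as a function of the radius and of the depth of a site in its block.

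\subsection{Background: The Motivating Paper}

The bias bound of \cite{rvh} decays exponentially with the distance from a site to the boundary of its block. Bertoli and Bishop \cite{bb} seek the same accuracy at the boundary. They correct each block using all observations within distance $b$ of it, and then marginalise back to the original block. Their Theorem~4, whose proof is only outlined, states that the bound of \cite{rvh} now holds with the distance measured to the boundary of the \emph{enlarged} block. Single-site blocks would then have a bias that is exponentially small in $b$ everywhere.

The difficulty is the marginalisation. It discards the dependence between the original blocks at every step, however large $b$ is, and the next prediction needs that dependence.

\subsection{Contribution}

Let $r$ be the range of the interactions and $\delta$ their strength. All our results concern ideal filters, with no sampling error. The upper bounds require a product initial law and a smallness condition on $\delta$ that is weaker than the one in \cite{bb}. The lower bounds hold for every $\delta\in(0,1)$, in expectation over data generated by the model.

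Suppose a site is at distance $D$ from the complement of its block, and at distance $\overline D\geq D+b$ from the complement of the enlarged block. We prove that its worst-case bias is $\delta^{\ell}$, up to constants raised to the power $\ell$, where
\begin{equation}\label{eq:ell1}
	\ell=1+\left\lceil\frac{\min\{\overline D,\,D+3r\}}{2r}\right\rceil .
\end{equation}
Thus enlargement gains at most two powers of $\delta$, and no further power after $b=3r$. A better update rule does not remove this barrier, which applies to every deterministic, symmetry-respecting filter whose memory consists of measures on the blocks.

We then quantify what further memory can achieve. With single-site blocks, the decay stated in \cite{bb}, of order $\delta^{b/2r}$, is recovered by delaying the blocking step by about $b/2r$ time steps. A delay linear in $b$ is necessary. If measures on the overlapping balls of radius $b\geq r$ are stored instead, and the update is unrestricted, the best possible order on a large enough graph is $\delta^{4+\lfloor b/r\rfloor}$. Lastly, we show that enlargement can create a bias where there was none.

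\section{Problem Setup and the Blocked Filters}

We use the model of \cite{rvh,bb}. Let $G=(V,E)$ be a finite connected graph with at least two vertices and with graph distance $d$. Fix an integer $r\geq1$, and put
$$
	N(v):=\{u\in V: d(u,v)\leq r\},\qquad \Delta:=\max_{v\in V}|N(v)|\geq2 .
$$
The hidden chain $(X_n)_{n\geq0}$ and the observations $(Y_n)_{n\geq1}$ take values in products of Polish spaces $\mathbb X=\prod_v\mathbb X^v$ and $\mathbb Y=\prod_v\mathbb Y^v$. The transition and observation densities, with respect to $\bigotimes_v\psi^v$ and $\bigotimes_v\varphi^v$, are
$$
	p(x,z)=\prod_{v\in V}p^v(x,z^v),\qquad g(x,y)=\prod_{v\in V}g^v(x^v,y^v).
$$
Each factor is a probability density in its second argument, and $p^v(x,\cdot)$ depends only on $x^{N(v)}$.

Write $\mathsf P$ for the prediction operator and $\mathsf B^J\rho$ for the marginal of $\rho$ on $J\subseteq V$. The correction using only the observations in $J$ is
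$$
	(\mathsf C_n^J\rho)(dx)\propto\prod_{u\in J}g^u(x^u,Y^u_n)\,\rho(dx).
$$
The filter is given by $\pi_0=\mu$, the law of $X_0$, and $\pi_n=\mathsf C_n^V\mathsf P\pi_{n-1}$. We measure errors by
$$
	\|\rho-\rho'\|_I:=\sup\{|\rho(\phi)-\rho'(\phi)| : |\phi|\leq1,\ \phi\text{ depends only on }x^I\},
$$
and write $\|\cdot\|_v$ when $I=\{v\}$. Expectations $\E$ refer to the law of the model.

\begin{definition}
Fix $0<\varepsilon<1$ and call $\delta:=1-\varepsilon$ the interaction strength. A model is \emph{admissible} if $\varepsilon<p^v<\varepsilon^{-1}$ for every $v$, and $\mu=\bigotimes_v\mu^v$ is a product measure, for example a point mass.
\end{definition}

We consider only observation records with $0<\int g^v(z,Y_t^v)\psi^v(dz)<\infty$ for all $v$ and $t$. In an admissible model almost every record has this property.

\subsection{Blocked Filter}

Let $\mathcal K$ be a partition of $V$ into at least two blocks, and let $K(u)$ be the block containing $u$. The ideal blocked filter is $\tilde\pi_0=\mu$, $\tilde\pi_n=\bigotimes_{K\in\mathcal K}\mathsf B^K\mathsf C_n^K\mathsf P\tilde\pi_{n-1}$. Put $\partial K:=\{u\in K:N(u)\not\subseteq K\}$. We quote the following bound only for comparison.

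\begin{theorem}[{\cite[Section 4.5]{rvh}}]\label{thm:rvh}
Consider an admissible model started from a point mass, and suppose that $\beta:=-(2r)^{-1}\log\big(18\Delta^2(1-\varepsilon^{2\Delta})\big)>0$. Then for all $n\geq0$ and $I\subseteq K\in\mathcal K$,
\begin{equation}\label{eq:rvh}
	\|\pi_n-\tilde\pi_n\|_I\leq\frac{8e^{-\beta}}{1-e^{-\beta}}(1-\varepsilon^{2\Delta})\,|I|\,e^{-\beta d(I,\partial K)} .
\end{equation}
\end{theorem}

Since $1-\varepsilon^{2\Delta}\geq(1+\varepsilon)\delta$, the condition $\beta>0$ implies $\delta\leq1/(30\Delta^2)$ and $20\Delta^2\delta\leq e^{-2r\beta}$.

\subsection{Enlarged Blocked Filter}

For an integer $b\geq0$ let $\overline K:=\{u:d(u,K)\leq b\}$. The ideal enlarged blocked filter of \cite{bb} can be written as
\begin{equation}\label{eq:enlarged}
	\tilde\pi_0=\mu,\qquad \tilde\pi_n=\bigotimes_{K\in\mathcal K}\mathsf B^K\mathsf C_n^{\overline K}\mathsf P\tilde\pi_{n-1}.
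\end{equation}
It is the blocked filter when $b=0$, and the Boyen--Koller filter when every $\overline K$ equals $V$. Its particle version replaces the predicted law by the empirical law of a sample from it. Theorem~4 of \cite{bb} asserts \eqref{eq:rvh} for this filter, with $\partial\overline K$ in place of $\partial K$.

Two adjacent sites already show what goes wrong. Let both carry a sign whose next value has conditional mean $\theta(x^1+x^1x^2)$, where $\theta>0$ is small. Let the observations be uninformative and let $X_0=(1,-1)$. Then $X_1$ is uniform, $\E[X_2^1]=0$, $\E[X_2^1X_2^2]=2\theta^2$ and $\E[X_3^1]=2\theta^3$. With single-site blocks, however, $\tilde\pi_n$ is uniform for all $n\geq1$ and all $b$.

\section{Delayed Blocking and Blocked Memory}

We analyse a family of filters that contains \eqref{eq:enlarged} and also allows enlargement in time. Fix a lag $L\geq1$ and put $K^{(i)}:=\{u:d(u,K)\leq b+ir\}$. These are the sites whose state at time $n-i$ can affect $\overline K$ at time $n$. With $m=(n-L)_+$, define
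\begin{equation}\label{eq:lag}
	\tilde\pi_0=\mu,\qquad
	\tilde\pi_n=\bigotimes_{K\in\mathcal K}\mathsf B^K\big(\mathsf C_n^{K^{(0)}}\mathsf P\big)\big(\mathsf C_{n-1}^{K^{(1)}}\mathsf P\big)\cdots\big(\mathsf C_{m+1}^{K^{(n-m-1)}}\mathsf P\big)\tilde\pi_m .
\end{equation}
From now on $\tilde\pi_n$ denotes this filter. For $L=1$ it is \eqref{eq:enlarged}.

Our lower bounds apply to a much larger class. Some restriction on the class is needed, because a rule that singles out particular state labels could write the whole observation record into the digits of one probability. We exclude this by a symmetry requirement.

\begin{definition}
A \emph{symmetry up to time $m$} consists of bimeasurable bijections $\sigma_t^u$ of $\mathbb X^u$ and $\tau_t^u$ of $\mathbb Y^u$, for $u\in V$ and $1\leq t\leq m$, that preserve the reference measures and satisfy
$$
	p^u(\sigma_{t-1}x,\sigma_t^uz)=p^u(x,z),\qquad g^u(\sigma_t^uz,\tau_t^uy)=g^u(z,y).
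$$
Here $\sigma_t$ acts site by site and $\sigma_0$ is the identity.
\end{definition}

\begin{definition}\label{def:memory}
Let $\mathcal H$ be a family of subsets of $V$. An \emph{$\mathcal H$-summary at time $m$} is a collection of maps $\rho_i$, where $\rho_i$ sends a record $y=(y_1,\dots,y_m)$ to a finite signed measure on $\mathbb X^{H_i}$ for some fixed $H_i\in\mathcal H$. For every symmetry up to time $m$, we require $\rho_i(\tau y)$ to be the image of $\rho_i(y)$ under $\sigma_m$.

An estimator $\check\pi_n$ has \emph{$\mathcal H$-memory and lag $L$} if it is a function of an $\mathcal H$-summary at time $n-L$ and of $Y_{n-L+1},\dots,Y_n$.
\end{definition}

A summary may contain any number of measures per set. It may depend on the model and on the entire past record. The function that produces the estimate is arbitrary, and may return a signed measure. Prediction, correction, marginalisation and products all commute with symmetries. Hence the block marginals of $\tilde\pi_m$ form a $\mathcal K$-summary, and \eqref{eq:lag} has $\mathcal K$-memory and lag $L$ for every $b$. The block marginals of the \emph{exact} filter also form a $\mathcal K$-summary.

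\section{Main Results and Discussion}

For $v\in K\in\mathcal K$ put $D:=d(v,V\setminus K)\geq1$ and $\overline D:=d(v,V\setminus\overline K)\geq D+b$, with $\overline D=\infty$ if $\overline K=V$. Define
$$
	\lobs:=1+\left\lceil\frac{\overline D}{2r}\right\rceil,\qquad
	\lmem:=L+2+\left\lceil\frac{(D-Lr)_+}{2r}\right\rceil,\qquad
	\ell=\ell(v):=\min\{\lobs,\lmem\}.
$$
The first exponent accounts for the observations that the update ignores. The second accounts for the dependence that the memory discards. For $L=1$ we have $\lmem=1+\lceil(D+3r)/2r\rceil$, so $\ell$ is given by \eqref{eq:ell1}.

\begin{theorem}[Main result]\label{thm:main}
Suppose $0<\delta\leq1/(30\Delta^2)$. For every partition $\mathcal K$, radius $b\geq0$, lag $L\geq1$, site $v$ and time $n\geq L+2$,
$$
	(\delta/4)^{\ell}~\leq~\sup\,\E\|\pi_n-\tilde\pi_n\|_v~\leq~(20\Delta^2\delta)^{\ell},
$$
where the supremum is over the admissible models on $G$ with range $r$.
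\end{theorem}

The two inequalities follow from stronger statements, which we give separately.

\begin{theorem}[Bounding the Bias from Above]\label{thm:upper}
Suppose $\delta\leq1/(30\Delta^2)$. For every admissible model, every observation record, every $n\geq0$ and every $I\subseteq K\in\mathcal K$,
$$
	\|\pi_n-\tilde\pi_n\|_I\leq\sum_{v\in I}(20\Delta^2\delta)^{\ell(v)} .
$$
\end{theorem}

\begin{theorem}[Bounding the Bias from Below]\label{thm:lower}
Let $0<\delta<1$ and $v\in K\in\mathcal K$.
\begin{enumerate}
\item[(a)] If $\overline K\neq V$, there is an admissible model in which, for all $n\geq2$, every estimator that does not use $Y_n^{V\setminus\overline K}$ satisfies $\E\|\pi_n-\check\pi_n\|_v\geq(\delta/4)^{\lobs}$.
\item[(b)] For each $L\geq1$ there is an admissible model in which, for all $n\geq L+2$, every estimator with $\mathcal K$-memory and lag $L$ satisfies $\E\|\pi_n-\check\pi_n\|_v\geq(\delta/4)^{\lmem}$.
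\end{enumerate}
Both models start from a point mass, have at most six binary coordinates per site, and satisfy $1/4\leq g^u\leq9/4$.
\end{theorem}

The model in (b) does not depend on $b$. Take $L=1$, cut a long path into two halves, and let $v$ be next to the cut. The expected bias at $v$ is at least $(\delta/4)^3$ for all $b$. The bound in \cite[Theorem 4]{bb} tends to zero as $b$ and the length of the path grow, so it is false. Single-site blocks refute \cite[Corollary 1]{bb} in the same way.

The total error bound in \cite[Theorem 3]{bb} fails too. In a fixed finite model the particle version converges to $\tilde\pi_n$ as the sample grows, by the law of large numbers and continuity. The parameters on which the constants of that bound depend do not change along our two-block examples.

For $b=0$ and $L=1$ the exact exponent is $1+\lceil D/2r\rceil$. The bound \eqref{eq:rvh} gains one power of $\delta$ for every $2r$ units of depth, and Theorem~\ref{thm:main} shows that this rate cannot be improved.

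\subsection{How Far to Enlarge the Blocks}

Let $L=1$. If $b\geq3r$ then $\ell=\lmem$ at every site. By Theorems~\ref{thm:upper} and~\ref{thm:lower}(b), the filter of \cite{bb} with $b=3r$ therefore has the best possible exponent among all estimators with $\mathcal K$-memory and lag one, at all sites simultaneously. An estimator given the exact block marginals of $\pi_{n-1}$ and all of $Y_n$ has no better exponent.

No smaller radius has this property for every partition. On a long path cut in half we have $\overline D=D+b$. A site with $D=r+1$ then has $\ell=4$ when $b=3r$, and $\ell\leq3$ when $b<3r$.

Enlargement is also no substitute for large blocks. Single-site blocks have $\ell\leq3$ for every $b$, while an unenlarged block has $\ell\geq4$ at every depth $D>4r$.

\subsection{Spatial Homogeneity}

The models in Theorem~\ref{thm:lower} are adapted to one site. At the block boundaries, a single homogeneous model serves for all sites, partitions and lags.

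\begin{corollary}\label{cor:hom}
For each $0<\delta<1$ there is an admissible model on $G$, made of identical components on the directed edges, with the following property. For every $\mathcal K$, every $L$, every $n\geq L+2$ and every site $v$ adjacent to another block, each estimator with $\mathcal K$-memory and lag $L$ satisfies
$$
	\E\|\pi_n-\check\pi_n\|_v\geq\big(\delta/(6\Delta)\big)^{L+2}.
$$
On the other hand, if $\delta\leq1/(30\Delta^2)$ and the blocks are single sites, then in every admissible model and for all $v$ and $n$,
$$
	\|\pi_n-\tilde\pi_n\|_v\leq(20\Delta^2\delta)^{2+\min\{L,\lfloor b/2r\rfloor\}}.
$$
\end{corollary}

When $\beta>0$ and $L\geq\lfloor b/2r\rfloor$, the last bound is at most $e^{-\beta b}$. This is the homogeneous decay sought in \cite{bb}. By the first bound, any exponential decay in $b$ requires $L$ to grow linearly with $b$. Cycling through partitions, as in \cite{bbadaptive}, moves the lower bound to the boundaries of the partition used at time $n-L$ but does not remove it.

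The other way around the barrier is to keep the enlarged blocks in memory. For single sites these are the balls $\mathcal H_b:=\{\{w:d(u,w)\leq b\}:u\in V\}$.

\begin{theorem}[Overlapping Memory]\label{thm:overlap}
Let $b\geq r$ and $\ell^*:=4+\lfloor b/r\rfloor$.
\begin{enumerate}
\item[(a)] Suppose $\delta\leq1/(30\Delta^2)$. Every admissible model has $\mathcal H_b$-summaries $M_n$, consisting of $\ell^*-1$ signed measures per ball, and signed estimators $\check\pi_n$, such that for all $n\geq1$ the pair $(M_n,\check\pi_n)$ is a function of $(M_{n-1},Y_n)$, and $\|\pi_n-\check\pi_n\|_v\leq(20\Delta^2\delta)^{\ell^*}$ for all $v$.
\item[(b)] Let $0<\delta<1$ and suppose some site is at distance $2b+1$ from $v$. There is an admissible model in which, for all $n\geq3$, every estimator with $\mathcal H_b$-memory and lag one satisfies $\E\|\pi_n-\check\pi_n\|_v\geq(\delta/4)^{\ell^*}$.
\end{enumerate}
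\end{theorem}

Thus with the same enlarged blocks the exponent can grow twice as fast in $b$ as stated in \cite{bb}, and no faster. The recursion in (a) uses observations outside each ball, as it must by Theorem~\ref{thm:lower}(a). It is deterministic, and we make no claim about its cost.

\subsection{Discussion on Consistency}

It is argued in \cite{bb} that the enlarged filter is consistent in the sense of \cite{julier}, that is, that its reported variance is at least its true mean square error. This can fail even when the unenlarged filter makes no error on any block.

\begin{theorem}[Enlargement Can Create Bias]\label{thm:harm}
Take two adjacent sites, single-site blocks and $r=L=1$. For $0<\gamma<1$ and an integer $q\geq2$, put $\varrho:=\gamma^5(1-1/q)$. There is a finite model with positive densities, a deterministic initial state, observations $Y_n\in\{\pm1\}$ and a $\pm1$-valued coordinate $W$ at site $1$, such that for every record:
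\begin{enumerate}
\item[(a)] if $b=0$, both block marginals of $\tilde\pi_n$ are exact for all $n$;
\item[(b)] if $b\geq1$ and $n\geq3$, then $\pi_n(W)=0$ but $\tilde\pi_n(W)=\varrho Y_n$.
\end{enumerate}
For any given $\varepsilon$, the model is admissible if $q=2$ and $\gamma$ is small enough.
\end{theorem}

In (b) the filter reports the variance $1-\varrho^2$, while its mean square error is $1+\varrho^2$. As $\gamma\to1$ and $q\to\infty$ it becomes certain about a sign on which the data carry no information.

\subsection{Proof Strategy}

For the upper bound we treat the interaction strength as a complex variable. The steps are:
\begin{enumerate}
\item writing $\pi_n$ and $\tilde\pi_n$ as marginals of two networks of bounded degree;
\item bounding both marginals on a complex disc that depends only on $\Delta$;
\item showing that the two networks have the same connected sets of fewer than $\ell$ nodes at the root, so that the Taylor series agree below order $\ell$;
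\item applying the Schwarz lemma.
\end{enumerate}
The second network is a computation tree, a device used for the variance in \cite{rvh}. Step 2 is a standard induction for polymer models in the style of Dobrushin; see \cite{scottsokal}. Deducing closeness of marginals from a zero-free region and matching coefficients follows Barvinok's method \cite{barvinok}, as used for spatial mixing by Regts \cite{regts} after work of Gamarnik. The exact exponent comes from Step 3.

For the lower bounds we use the familiar idea of splitting a bit into two random shares. An observed sign is placed in the correlation between two sites that lie in no common block. Symmetry prevents any summary from retaining it, and a chain of weak interactions then carries it to $v$.

\section{Proofs}

\subsection{Networks with a Complex Parameter}

A \emph{network} is a finite directed acyclic graph in which every node has at most $\Delta$ parents and at most $\Delta$ children. The \emph{family} of a node consists of the node and its parents. Each node $a$ carries a variable $x_a$, a probability measure $\lambda_a$ for that variable, and a function $f_a$ of the variables in its family, with $|f_a|\leq1$.

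Two distinct nodes are \emph{adjacent} if their families meet. Thus one is a parent of the other, or they share a parent. Each node has at most $\Lambda:=\Delta^2+\Delta\geq6$ neighbours. Connectedness always refers to this adjacency. With $\lambda=\bigotimes_a\lambda_a$, define for a set $A$ of nodes and $\zeta\in\mathbb C$
$$
	Z_A(\phi):=\int\phi\prod_{a\in A}(1+\zeta f_a)\,d\lambda,\qquad Z_A:=Z_A(1),\qquad \langle\phi\rangle_A:=Z_A(\phi)/Z_A .
$$

\begin{lemma}\label{lem:disc}
Let $|\zeta|\leq R:=1/(16\Delta^2)$. Then $Z_A\neq0$ for every $A$. If $o\in A$ has no children and $\phi$ is a function of $x_o$ with $|\phi|\leq1$, then $|\langle\phi\rangle_A-\lambda_o(\phi)|\leq1/3$.
\end{lemma}

\begin{proof}
Let $a\in A$. Suppose that either $\phi=1$, or $a$ has no children and $\phi$ is a function of $x_a$ bounded by one. We show by induction on $|A|$ that
\begin{equation}\label{eq:ind}
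	|Z_A(\phi)-\lambda_a(\phi)Z_{A\setminus a}|\leq|Z_{A\setminus a}|/(\Lambda+1).
\end{equation}
Expand the product over subsets of $A$. Group the subsets that contain $a$ by the connected component $\Gamma$ of $a$. If $\Gamma^+$ denotes $\Gamma$ together with its neighbours, independence under $\lambda$ gives
$$
	Z_A(\phi)=\lambda_a(\phi)Z_{A\setminus a}+\sum_{\substack{a\in\Gamma\subseteq A\\ \Gamma\text{ connected}}}\zeta^{|\Gamma|}\,\lambda\Big(\phi\prod_{c\in\Gamma}f_c\Big)Z_{A\setminus\Gamma^+}.
$$
The set $A\setminus\Gamma^+$ is obtained from $A\setminus a$ by removing at most $\Lambda|\Gamma|$ nodes. By the induction hypothesis, each removal multiplies $|Z|$ by at most $1+1/\Lambda$. Hence $|Z_{A\setminus\Gamma^+}|\leq e^{|\Gamma|}|Z_{A\setminus a}|$.

The number of connected sets of size $k$ containing $a$ is at most the number of rooted subtrees of size $k$ of the $\Lambda$-ary tree, which is $\frac1k\binom{\Lambda k}{k-1}\leq(e\Lambda)^{k-1}$. The sum is therefore at most $|Z_{A\setminus a}|\,eR/(1-e^2\Lambda R)$ in modulus. This proves \eqref{eq:ind}, because
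$$
	e(\Lambda+1)+e^2\Lambda\leq(\tfrac74e+\tfrac32e^2)\Delta^2<16\Delta^2 .
$$
Taking $\phi=1$ and using $Z_\emptyset=1$ gives $Z_A\neq0$. Using \eqref{eq:ind} for both $\phi$ and $1$ gives $|\langle\phi\rangle_A-\lambda_o(\phi)|\leq2/\Lambda\leq1/3$.
\end{proof}

Given a childless node $o$, called the root, a \emph{cluster} is a connected set containing $o$. The next lemma is the usual linked cluster expansion.

\begin{lemma}\label{lem:mobius}
Let $Q_A$ be a fixed polynomial in finitely many expectations $\langle\phi_i\rangle_A$ of bounded functions, and put $\mathcal W(\Gamma):=\sum_{A\subseteq\Gamma}(-1)^{|\Gamma\setminus A|}Q_A$. Then $Q_A=\sum_{\Gamma\subseteq A}\mathcal W(\Gamma)$, and $\mathcal W(\Gamma)=O(\zeta^{|\Gamma|})$ as $\zeta\to0$. If $Q_A=\langle\phi(x_o)\rangle_A$, then $\mathcal W(\Gamma)=0$ unless $\Gamma$ is empty or a cluster.
\end{lemma}

\begin{proof}
The first identity is M\"obius inversion. Now give each node its own parameter $\zeta_a$. Then $\mathcal W(\Gamma)$ is analytic near zero, and it vanishes whenever $\zeta_a=0$ for some $a\in\Gamma$. So it is divisible by $\prod_{a\in\Gamma}\zeta_a$.

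For the last claim, let $\Gamma_0$ be the component of $o$ in $\Gamma$, taken to be empty if $o\notin\Gamma$. The variable $x_o$ occurs in no $f_a$ other than $f_o$. Independence therefore gives $\langle\phi\rangle_A=\langle\phi\rangle_{A\cap\Gamma_0}$ for $A\subseteq\Gamma$, and the alternating sum vanishes unless $\Gamma=\Gamma_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The case $n=0$ is trivial, so fix $n\geq1$, a record, and $v\in K$. By admissibility we can write
$$
	p^u=\frac{\varepsilon+\varepsilon^{-1}}{2}(1+\eta f^u),\qquad |f^u|\leq1,\qquad \eta:=\frac{1-\varepsilon^2}{1+\varepsilon^2}\leq\frac54\delta .
$$
In particular $\eta/R\leq20\Delta^2\delta\leq2/3$.

\medskip\noindent\emph{The network of the exact filter.} Let $\mathcal N$ have the nodes $(u,t)$ with $u\in V$ and $0\leq t\leq n$. For $t\geq1$, the node $(u,t)$ has parents $N(u)\times\{t-1\}$, function $f^u$, and measure proportional to $g^u(\cdot,Y_t^u)\psi^u$. The node $(u,0)$ has no parents, function $0$ and measure $\mu^u$. By Bayes' rule, $\pi_n(\phi)=\langle\phi\rangle_{\mathcal N}$ at $\zeta=\eta$, for every bounded function $\phi$ of the variables at time $n$.

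\medskip\noindent\emph{The network of the enlarged filter.} Call the positive integers among $n-L,n-2L,\dots$ \emph{cut times}, and let $j(t)$ be the number of cut times that are at least $t$. The nodes of $\mathcal T$ are the triples $(u,t,\omega)$ such that $(u,t)\in\mathcal N$, $\omega=K_0K_1\cdots K_j$ is a word of blocks with $K_0=K$ and $j=j(t)$, and
$$
	d(u,K_j)\leq b+r(n-jL-t).
$$
We call $(u,t,\omega)$ a \emph{copy} of $(u,t)$, and give it the same measure and function. For $t\geq1$ it has one parent for each $w\in N(u)$. That parent is $(w,t-1,\omega K(w))$ if $t-1$ is a cut time, and $(w,t-1,\omega)$ otherwise. All these parents exist, and the children of a node have distinct sites, so $\mathcal T$ is a network. The \emph{projection} $(u,t,\omega)\mapsto(u,t)$ maps each family bijectively onto a family, and adjacent nodes to adjacent nodes.

We claim that $\tilde\pi_n(\phi)=\langle\phi\rangle_{\mathcal T}$ at $\zeta=\eta$, whenever $\phi$ depends only on the time-$n$ variables in $K$. In the $K$-factor of \eqref{eq:lag}, a variable $(u,n-i)$ with $0\leq i<n-m$ and $u\notin K^{(i)}$ carries no likelihood, and all its descendants are of the same kind. Such variables integrate out. This proves the claim for $n\leq L$.

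For $n>L$, the nodes whose word begins with $KK'$ form the corresponding network for the block $K'$ at time $n-L$. They interact with the other nodes only through their variables in $K'$ at time $n-L$. By induction, integrating out their other variables leaves a constant multiple of $\bigotimes_{K'}\mathsf B^{K'}\tilde\pi_{n-L}=\tilde\pi_{n-L}$. The nodes with the one-letter word $K$ then reproduce \eqref{eq:lag}, which proves the claim.

Let the root $o$ be $(v,n)$ in $\mathcal N$ and its only copy in $\mathcal T$. Take $Q_A=\langle\phi(x_o)\rangle_A$ with $|\phi|\leq1$.

\begin{lemma}\label{lem:lift}
The projection induces a size-preserving bijection between the clusters of $\mathcal T$ and of $\mathcal N$ that have fewer than $\ell$ nodes. Corresponding clusters have the same weight $\mathcal W$.
\end{lemma}

\begin{proof}
Call $(u,t)$ \emph{outer} if $t\leq n-L$ and $u\notin K$, and \emph{inner} otherwise.

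\emph{Step 1: the shape of small clusters.} A step between adjacent nodes of $\mathcal N$ either changes the time by one and the site by at most $r$, or keeps the time and changes the site by at most $2r$. Let $\Gamma$ be a cluster of $\mathcal N$ with at most $\ell-1$ nodes. Its sites are within distance $2r(\ell-2)<\overline D$ of $v$, so they all lie in $\overline K$.

A path of $k$ steps from $o$ to an outer node changes the time at least $L$ times. Hence $k\geq L$ and $D\leq Lr+2r(k-L)$, which gives $k\geq\lmem-2\geq\ell-2$. If $\Gamma$ contains an outer node, a shortest path to it inside $\Gamma$ must therefore exhaust $\Gamma$. So there are two cases:
\begin{enumerate}
\item[(i)] all nodes of $\Gamma$ are inner;
\item[(ii)] $\Gamma$ is a chordless path of exactly $\ell-1$ nodes starting at $o$, and only its last node is outer.
\end{enumerate}

\emph{Step 2: neighbours in $\mathcal T$.} For $a=(u,t)$, let $a^\circ$ be the copy with word $K\cdots K$. It exists whenever $u\in\overline K$. Let $a^\bullet$ be the same triple, except that the last letter is $K(u)$ if $t$ is a cut time. Three facts follow from the construction:
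\begin{itemize}
\item the parents of $a^\circ$ are the nodes $c^\bullet$, for $c$ a parent of $a$;
\item every child of a node $c^\bullet$ has the form $a^\circ$;
\item $a^\circ=a^\bullet$ if $a$ is inner.
\end{itemize}
Suppose that $a$ is inner, $c$ is adjacent to $a$, and both have their sites in $\overline K$. By these facts, exactly one copy of $c$ is adjacent to $a^\circ$. It is $c^\bullet$ if $c$ is a parent of $a$, and $c^\circ$ otherwise.

\emph{Step 3: the bijection.} Lift every inner node $a\in\Gamma$ to $a^\circ$. In case (ii), lift the last node to its unique copy adjacent to the lift of its predecessor. This gives a cluster $\Gamma'$ of $\mathcal T$ of the same size.

Conversely, let $\Gamma''$ be a cluster of $\mathcal T$ with fewer than $\ell$ nodes. Its projection $\Gamma$ is a cluster with at most as many nodes. In case (i), we move outwards from the root and apply Step 2, and find that every node of $\Gamma''$ has the form $a^\circ$. In case (ii), the projection is injective on $\Gamma''$ by counting. Then $\Gamma''$ is a path over $\Gamma$, and Step 2 determines it node by node. In both cases $\Gamma''=\Gamma'$.

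\emph{Step 4: the weights.} The projection preserves measures and functions. So it suffices to show that it is injective on the union of the families of the nodes of $\Gamma'$. The families of the lifted inner nodes consist of $\bullet$-copies, which settles case (i).

In case (ii), let $c$ be the last node and $a$ its predecessor. Since the path is chordless, the family of $c$ meets that of no other node of $\Gamma$ except $a$. The intersection is $\{c\}$, or $\{a\}$, or the set of their common parents. In each case, Step 2 shows that the family of the lift of $c$ contains the $\bullet$-copies of the shared nodes. Hence no node is represented twice.
\end{proof}

By Lemmas~\ref{lem:mobius} and~\ref{lem:lift}, the function $F(\zeta):=\langle\phi\rangle_{\mathcal N}-\langle\phi\rangle_{\mathcal T}$ vanishes to order at least $\ell$ at zero. By Lemma~\ref{lem:disc} it is analytic on $|\zeta|\leq R$, and bounded there by $2/3$. The Schwarz lemma gives
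$$
	|\pi_n(\phi)-\tilde\pi_n(\phi)|=|F(\eta)|\leq(\eta/R)^\ell\leq(20\Delta^2\delta)^\ell .
$$

Finally let $I=\{v_1,\dots,v_k\}\subseteq K$. Conditioning on the coordinates $v_1,\dots,v_{i-1}$ at time $n$ replaces their measures by the same point masses in both networks. The argument above allows arbitrary probability measures $\lambda_a$. So the two conditional laws of the coordinate $v_i$ differ by at most $(20\Delta^2\delta)^{\ell(v_i)}$. Exchanging these conditional laws one at a time gives the stated sum. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:hom}}

In the models below each site carries finitely many \emph{spins}, possibly none, with values $\pm1$. The reference measures are uniform probabilities and all spins start at $+1$. Given $X_{t-1}$, the spins at time $t$ are independent. A \emph{free} spin has conditional mean zero. A \emph{driven} spin has a prescribed conditional mean, of modulus at most $\theta$, which is a function of the spins within distance $r$ at time $t-1$. Some spins are \emph{read}: at each time $t\geq1$ we observe a sign whose conditional mean is half the value of the spin, with independent noises. Nothing else is observed.

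Except in Corollary~\ref{cor:hom}, each site will carry at most two driven spins and at most two read spins, and we take $\theta=\delta/2$. Then
$$
	\varepsilon<(1-\theta)^2\leq p^u\leq(1+\theta)^2<\varepsilon^{-1},\qquad 1/4\leq g^u\leq9/4 .
$$

Our symmetries negate specified spins at specified times, together with their observations if they are read. This is a symmetry provided that, at each time, the mean of every negated driven spin is negated and the other means are unchanged. A symmetry up to time $n$ preserves the law of $Y=(Y_1,\dots,Y_n)$.

\begin{lemma}\label{lem:test}
Let $T$ be a spin at $v$. Let $\chi$ be a product of distinct observed signs in $Y$, let $\xi$ be one of them, and let $Y^*$ be $Y$ with $\xi$ negated. If $Y^*$ has the same law as $Y$, and $\check\pi_n(T)$ takes the same value on $Y$ and $Y^*$, then $\E\|\pi_n-\check\pi_n\|_v\geq\E[T_n\chi]$.
\end{lemma}

\begin{proof}
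Replacing $Y$ by $Y^*$ negates $\check\pi_n(T)\chi$, so this variable has mean zero. The tower property gives $\E[\pi_n(T)\chi]=\E[T_n\chi]$. Subtract, and use $|T|=|\chi|=1$.
\end{proof}

\noindent\emph{Relays.} Let $w\neq w'$ be sites at distance $h$, and put $q=\lceil h/2r\rceil$. Let $M$ be a product, possibly empty, of spins located in $N(w)$. A \emph{relay from $w$ to $w'$ with input $M$} consists of the following new spins on a geodesic from $w$ to $w'$:
\begin{itemize}
\item free, unread spins $e_1,\dots,e_q$, called \emph{pads}, with $e_i$ at distance $\min\{(2i-1)r,h\}$ from $w$;
\item driven spins $z_0,\dots,z_q$, with $z_i$ at distance $\min\{2ir,h\}$ from $w$ and with mean $\theta e_ie_{i+1}$, where $e_0:=M$ and $e_{q+1}:=1$.
\end{itemize}
We call $z_0$ the \emph{head} and $z_q$ the \emph{tail}. They are located at $w$ and $w'$. A relay places at most one pad and one driven spin on any site, and its pads drive nothing else. Since each pad occurs in exactly two means,
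\begin{equation}\label{eq:relay}
	\E[(z_0z_1\cdots z_q)_t\mid X_{t-1}]=\theta^{q+1}M_{t-1}.
\end{equation}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}(a).} Choose $w\notin\overline K$ at distance $\overline D$ from $v$. The model is a relay from $w$ to $v$ with input $1$. Let $T$ be its tail, and read all its other driven spins. Let $\chi$ be the product of the $q$ observations at time $n$, and let $\xi$ be the one made of the head.

Negating all pads at time $n-1$, and the head and tail at time $n$, is a symmetry up to time $n$. It maps $Y$ to $Y^*$. The estimator does not use $\xi$. So Lemma~\ref{lem:test} and \eqref{eq:relay} give the lower bound $2^{-q}\theta^{q+1}\geq(\delta/4)^{\lobs}$. \qed

\medskip\noindent\emph{Sources.} A \emph{source on $(u,u')$} consists of a free, read spin $s$ at $u$, and a relay from $u$ to $u'$ with input $s$. The head $l$ and tail $l'$ of this relay are unread, and its other driven spins are read. The spin $s$ drives only $l$.

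\begin{lemma}\label{lem:blind}
Suppose a model contains a source on $(u,u')$, and no member of $\mathcal H$ contains both $u$ and $u'$. Let $m\geq2$ and let $\xi$ be the observation of $s$ at time $m-1$. Then every $\mathcal H$-summary at time $m$ is unchanged when $\xi$ is negated.
\end{lemma}

\begin{proof}
Consider two symmetries up to time $m$. The first negates $s$ at time $m-1$ and $l$ at time $m$. The second negates $s$ and all pads of the source at time $m-1$, and $l'$ at time $m$. Each changes the record only by negating $\xi$. At time $m$, the first acts only at $u$ and the second only at $u'$. For each $H\in\mathcal H$, one of them therefore acts trivially on $\mathbb X^H$. Now apply Definition~\ref{def:memory}.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}(b).} Let $v=v_0,v_1,\dots,v_D$ be a geodesic with $v_D\notin K$. Place a source on $(v_{D-1},v_D)$. These sites are adjacent and lie in different blocks, and the only driven spins of the source are $l$ and $l'$. Write $c_0:=ll'$, put $m=n-L\geq2$, and let $\xi$ be as in Lemma~\ref{lem:blind}. By that lemma the estimator takes the same value on $Y$ and $Y^*$. By \eqref{eq:relay}, and because $s$ is free, $\E[(c_0)_t\,\xi]$ equals $\theta^2/2$ for $t=m$ and vanishes otherwise.

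\emph{Case 1: $D>Lr$.} For $1\leq i<L$, place an unread spin $c_i$ at $v_{D-ir}$ with mean $\theta c_{i-1}$. Add a relay from $v_{D-Lr}$ to $v$ with input $c_{L-1}$. Let $T$ be its tail, and read its other $q=\lceil(D-Lr)/2r\rceil$ driven spins. Let $\chi$ be the product of $\xi$ and the $q$ observations of this relay at time $n$.

Negate $s$ at time $m-1$, $l$ at time $m$, and $c_i$ at time $m+i$ for $1\leq i<L$. Negate also the pads of the last relay at time $n-1$, and $T$ at time $n$. The mean of the head of that relay is unchanged, since both its input and its first pad are negated. So this is a symmetry up to time $n$, and it maps $Y$ to $Y^*$. Conditioning backwards in time gives
$$
	\E[T_n\chi]=2^{-q}\theta^{q+1}\cdot\theta^{L-1}\cdot\theta^2/2\geq(\theta/2)^{L+2+q}=(\delta/4)^{\lmem}.
$$

\emph{Case 2: $D\leq Lr$.} Put $j=\lceil D/r\rceil\leq L$, and place $c_1,\dots,c_{j-1}$ as in Case 1. Place at $v$ an unread spin $T$ with mean $\theta(c_{j-1}+T)/2$. Only $s$ is read, so the observations are independent fair signs and $Y^*$ has the law of $Y$. Take $\chi=\xi$. The quantity $\E[(c_{j-1})_t\,\xi]$ equals $\theta^{j+1}/2$ for $t=m+j-1$ and vanishes otherwise. Also $\E[T_{m-1}\xi]=0$. The linear recursion for $\E[T_t\xi]$ then gives
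$$
	\E[T_n\xi]=(\theta/2)^{L-j+1}\,\theta^{j+1}/2\geq(\theta/2)^{L+2}=(\delta/4)^{\lmem}.
$$

In both cases the driven spins outside the source occupy distinct sites, and so do the two in the source. This gives the stated bounds on the numbers of spins per site. Lemma~\ref{lem:test} completes the proof. \qed

\medskip
The marginal of $\tilde\pi_n$ at $v$ meets the conditions on the estimator in both parts of Theorem~\ref{thm:lower}. Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}.

\medskip\noindent\emph{Proof of Corollary~\ref{cor:hom}.} For $D=1$, the model in Case 2 lives on one directed edge, has three driven spins, and does not depend on $L$. Place an independent copy of it on every directed edge, with $\theta=\delta/(3\Delta)$. Each site has at most $3(\Delta-1)$ driven spins, and $(1-\theta)^{3(\Delta-1)}>\varepsilon$, so the model is admissible. Apply Case 2 to a copy that leads from $v$ into another block. This gives the lower bound $(\theta/2)^{L+2}$.

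For single-site blocks we have $\lmem=L+2$ and $\lobs\geq1+\lceil(b+1)/2r\rceil=2+\lfloor b/2r\rfloor$. The upper bound follows from Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:overlap}}

(a) Put $k:=\ell^*-2=\lfloor b/r\rfloor+2$. Define $\pi_n^\zeta(\phi):=\langle\phi\rangle_{\mathcal N}$, with $\mathcal N$ the network of Section~\ref{sec:upper} up to time $n$. This is a power series in $\zeta$ whose coefficients are signed measures on $\mathbb X$, and $\pi_n^\eta=\pi_n$. Let $M_n$ consist of the coefficients of orders $0,\dots,k$ of $\mathsf B^H\pi_n^\zeta$, for $H\in\mathcal H_b$. A symmetry preserves the functions $f^u$, and carries the node measures for $y$ to those for $\tau y$. Hence $M_n$ is an $\mathcal H_b$-summary.

We first show that $M_n$ determines all of $\pi_n^\zeta$ modulo $\zeta^k$. The sites of a connected set of $j$ nodes lie in a connected subgraph of $G$ with at most $2r(j-1)$ edges. A spanning tree of that subgraph has radius at most $r(j-1)$. So if $j<k$, these sites lie in a member of $\mathcal H_b$.

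Let $S\subseteq V$ be contained in no member of $\mathcal H_b$, and let $\phi_u$ be bounded functions of the variables $x_{(u,n)}$. Let $Q_A$ be the joint cumulant of $(\phi_u)_{u\in S}$ under $\langle\cdot\rangle_A$. If $|A|<k$, the childless nodes $S\times\{n\}$ do not all lie in one component of $A$. Their joint measure then factorises over two nonempty groups, so $Q_A=0$. By Lemma~\ref{lem:mobius}, the cumulant under $\pi_n^\zeta$ is $O(\zeta^k)$.

If $S$ does lie in a ball, its cumulant is determined modulo $\zeta^k$ by $M_n$. The moment--cumulant formula now determines $\pi_n^\zeta(\prod_{u\in V}\phi_u)$ modulo $\zeta^k$. Product functions determine signed measures, so the claim follows.

Next, let $\lambda_n$ be the product of the node measures at time $n$, which depends only on $Y_n$. We have $\pi_n^\zeta(\phi)=\Phi(\phi)/\Phi(1)$, where
$$
	\Phi(\phi)=\sum_{J\subseteq V}\zeta^{|J|}\iint\phi(z)\prod_{u\in J}f^u(x,z^u)\,\lambda_n(dz)\,\pi_{n-1}^\zeta(dx).
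$$
The term $J=\emptyset$ equals $\lambda_n(\phi)$. A term $J=\{u\}$ involves only the marginal of $\pi_{n-1}^\zeta$ on $N(u)$. Since $b\geq r$, this marginal is given by $M_{n-1}$ modulo $\zeta^{k+1}$. Every other term has a factor $\zeta^2$, and $M_{n-1}$ gives $\pi_{n-1}^\zeta$ modulo $\zeta^k$. As $\Phi(1)$ has constant term one, $(M_{n-1},Y_n)$ determines $\pi_n^\zeta$ modulo $\zeta^{k+2}$. In particular it determines $M_n$.

Let $\check\pi_n$ be the Taylor polynomial of $\pi_n^\zeta$ of degree $k+1$, evaluated at $\zeta=\eta$. Lemma~\ref{lem:disc} and Cauchy's estimate give
$$
	\|\pi_n-\check\pi_n\|_v\leq\frac13\sum_{j\geq\ell^*}(\eta/R)^j\leq(20\Delta^2\delta)^{\ell^*}.
$$

(b) Let $d(v,u')=2b+1$, so that no ball contains both sites. Place a source on $(v,u')$. It has $1+\lceil(2b+1)/2r\rceil=\ell^*-2$ driven spins. Add an unread spin $T$ at $v$ with mean $\theta l$, and a read spin $T'$ at $u'$ with mean $\theta l'$. Take $\theta=\delta/2$ and $m=n-1$, and let $\xi$ be as in Lemma~\ref{lem:blind}. The estimator does not depend on $\xi$.

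Negating $s$ at time $m-1$, $l$ at time $m$ and $T$ at time $n$ is a symmetry that maps $Y$ to $Y^*$. Let $\chi$ be the product of $\xi$, the observations at time $m$ of the $\ell^*-4$ read spins of the relay, and the observation of $T'$ at time $n$. By \eqref{eq:relay},
$$
	\E[T_n\chi]=2^{-(\ell^*-2)}\theta^{\ell^*}\geq(\delta/4)^{\ell^*},
$$
and Lemma~\ref{lem:test} applies. \qed

\subsection{Proof of Theorem \ref{thm:harm}}

Site $1$ carries $(A,C,U,W)$ and site $2$ carries $(U',Z)$, where $A,U,U'\in\{1,\dots,q\}$ and $C,W,Z\in\{\pm1\}$. Put
$$
	h:=\gamma^2+(1-\gamma^2)/q-\mathbf 1_{\{U=U'\}},\qquad\text{so that } |h|\leq1 .
$$
Given the previous state, the six new coordinates are independent, with the following laws.
\begin{itemize}
\item $A$ and $C$ are uniform.
\item Each of $U$ and $U'$ copies the previous $A$ with probability $\gamma$, and is otherwise drawn uniformly.
\item $W$ has mean $\gamma C$ and $Z$ has mean $\gamma Ch$, both evaluated at the previous state.
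\end{itemize}
The only observation is a sign $Y_n$ at site $2$, with mean $\gamma Z_n$. The initial state is any fixed point. The densities with respect to the uniform laws are positive, and for $q=2$ they tend to one as $\gamma\to0$. Whatever the previous state, the new value of $h$ has conditional mean zero.

At time $1$ all coordinates are independent. So $\tilde\pi_1=\pi_1$ for every $b$, and $\pi_1(h)=0$. Now let $n\geq2$, and let $\rho$ be $\pi_{n-1}$ or $\tilde\pi_{n-1}$. Under $\rho$, the coordinates $A$ and $C$ are uniform, and independent of each other and of the rest. Hence under $\mathsf P\rho$ the four groups $A$, $C$, $(U,U')$ and $(W,Z)$ are independent, every coordinate is uniform, and
$$
	(\mathsf P\rho)(h)=0,\qquad(\mathsf P\rho)(WZ)=\gamma^2\rho(h).
$$
The correction multiplies this law by $1+\gamma ZY_n$, and so changes only the law of $(W,Z)$. Afterwards $Z$ has mean $\gamma Y_n$ and $W$ has mean $\gamma^3\rho(h)Y_n$. Within each site the coordinates remain independent.

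For the exact filter, $\pi_{n-1}(h)=0$ for all $n\geq2$, so $W$ is uniform under $\pi_n$. For $b=0$, site $1$ is not corrected, so $W$ is uniform under $\tilde\pi_n$ as well. The laws of the other coordinates do not depend on $\rho$. This proves (a).

For $b\geq1$ and $n\geq3$, the coordinates $U$ and $U'$ are uniform and independent under $\tilde\pi_{n-1}$, because they lie in different blocks. Hence $\tilde\pi_{n-1}(h)=\gamma^2(1-1/q)$, and $\tilde\pi_n(W)=\gamma^5(1-1/q)Y_n$. This proves (b). \qed

\section{Concluding Remarks}

Under weak interactions, the enlargement proposed in \cite{bb} improves the worst-case bias by at most two powers of the interaction strength. A radius of $3r$ obtains the whole improvement, and no estimator with blocked memory and lag one, in the sense of Definition~\ref{def:memory}, has a better exponent. Keeping recent observations or overlapping blocks in memory gives larger exponents, which we have determined in the cases above.

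The exponents are exact, but the constants $1/4$ and $20\Delta^2$ do not match. We have not analysed the sampling error, and our lower bounds do not cover randomised summaries, such as a particle system of fixed size. We also leave open the exact order in the setting of \cite{rvh2}, where only the spatial interactions are assumed to be weak.

\begin{thebibliography}{99}

\bibitem{barvinok} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{bbadaptive} F. Bertoli and A.N. Bishop. Adaptively blocked particle filtering with spatial smoothing in large-scale dynamic random fields. arXiv:1406.0136, 2014.

\bibitem{bb} F. Bertoli and A.N. Bishop. Reducing the bias in blocked particle filtering for high-dimensional systems. arXiv:1407.0220, 2014.

\bibitem{bickel} P. Bickel, B. Li, and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. \emph{IMS Collections}, 3:318--329, 2008.

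\bibitem{bk98} X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In \emph{Proc. UAI}, 1998.

\bibitem{bk99} X. Boyen and D. Koller. Exploiting the architecture of dynamic systems. In \emph{Proc. AAAI}, pages 313--320, 1999.

\bibitem{farchi} A. Farchi and M. Bocquet. Comparison of local particle filters and new implementations. \emph{Nonlinear Processes in Geophysics}, 25:765--807, 2018.

\bibitem{finke} A. Finke and S.S. Singh. Approximate smoothing and parameter estimation in high-dimensional state-space models. \emph{IEEE Transactions on Signal Processing}, 2017. arXiv:1606.08650.

\bibitem{julier} S.J. Julier and J.K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In \emph{Proc. American Control Conference}, 1997.

\bibitem{ning} N. Ning and E.L. Ionides. Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. arXiv:2110.10745, 2021.

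\bibitem{pfeffer} A. Pfeffer. Approximate separability for weak interaction in dynamic systems. In \emph{Proc. UAI}, 2006. arXiv:1206.6846.

\bibitem{rvh2} P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. \emph{Journal of Statistical Physics}, 157:234--281, 2014.

\bibitem{rvh} P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25(5):2809--2866, 2015.

\bibitem{regts} G. Regts. Absence of zeros implies strong spatial mixing. arXiv:2111.04809, 2021.

\bibitem{rimella} L. Rimella and N. Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{scottsokal} A.D. Scott and A.D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics}, 118:1151--1261, 2005.

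\end{thebibliography}

\end{document}
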